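\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathsf{ev}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Almost Sure Solvability of Link Prediction over ARMA Graphical Models Takes Asymptotically $2\gamma-1$ Samples per Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Link selection and positive link prediction over ARMA graphical models are convex programs built from a rational prior and the windowed covariance lags, up to order $n$, of one record of length $N$. The usual hypothesis for their solvability forces $N>(m-1)(n+1)$ on a network of $m$ nodes. We determine how far this length can be reduced. For every fixed graph with at least one edge, the least $N$ for which a solution exists almost surely is $(2\gamma-1)n+O(1)$ as $n\to\infty$, where $\gamma$ is the fractional arboricity of the graph. We also give a bound on the remainder, of order $\sqrt n$, whose constant depends only on $\gamma$. Below the threshold there is an open set of records without a solution, whatever the prior and the regularization parameter. Finally, for every $n\ge1$ the threshold is within an absolute constant factor of $\gamma n$, whereas for static models it can be of order $\sqrt\gamma$.
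\end{abstract}

\section{Introduction}\label{sec:intro}
A network that changes over time can be treated as stationary only on short windows, so a method that tracks its links has to work with short records. For Gaussian time series the links are the nonzero entries of the inverse spectral density \cite{dahlhaus}, and they are commonly estimated by matching covariance lags through convex optimization \cite{SDV,SV,ALW,zorzi}. Alpago, Zorzi and Ferrante \cite{AZF} adapted this approach to evolving networks by using the previous spectral density as a prior. They introduced a \emph{link selection} problem, in which the new graph is given, and a \emph{positive link prediction} problem, in which only the links absent from the previous graph are penalized. Their main theorems state that both problems have a unique solution.

Those statements place no restriction on the record length $N$, but the coercivity estimate behind them uses the positivity of the truncated periodogram. This implies the customary hypothesis of covariance extension, namely that the block Toeplitz matrix of the sample lags is positive definite. With $m$ nodes and lags up to order $n$, the latter requires $N>(m-1)(n+1)$ however sparse the network is. It is natural to ask how short the record can really be.

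For static models, $n=0$, the answer is called the maximum likelihood threshold of the graph. It lies between the clique number and the treewidth plus one \cite{buhl}, and it has been studied through algebraic geometry and rigidity theory \cite{uhler,GS,BS,BDGNST}; see \cite{bernstein} for a recent survey. It is hard to describe in combinatorial terms. In particular, edge density does not govern it: for the complete bipartite graph $K_{b,b}$ it has order $\sqrt b$ \cite{BS}. For time series there are information-theoretic lower bounds on recovering the graph \cite{HJG}, but we are not aware of earlier work on the existence threshold for a general graph.

In this paper we show that the dynamic threshold $N_n(G)$ has a simple description. Let $G=(V,E)$ have at least one edge, and let $e(U)$ be the number of edges inside $U\subseteq V$. The \emph{fractional arboricity} of $G$ is
\begin{equation}\label{eq:gamma}
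\gamma=\max_{U\subseteq V,\ |U|\ge2}\frac{e(U)}{|U|-1}.
\end{equation}
For rational priors and the windowed covariance estimates used in \cite{AZF}, Theorem~\ref{thm:main} gives
\[
N_n(G)=(2\gamma-1)\Big[n+O\Big(\min\big\{|E|,\ \sqrt{n\gamma\log2\gamma}+\gamma\log2\gamma\big\}\Big)\Big]
\]
with an absolute implied constant. Thus the remainder is bounded for each fixed graph, and the relative error is small once $n\gg\gamma\log2\gamma$, regardless of the number of nodes. Theorem~\ref{thm:all} covers small orders: $\gamma n/5<N_n(G)\le\lceil6\gamma n\rceil$ for all $n\ge1$. As in the static theory, the lower bounds mean failure with positive probability.

The proof reduces solvability to a polynomial interpolation problem on the cycle space of a bipartite graph. A dimension inequality for this space is derived from the Kneser theorem of Mirandola and Z\'emor \cite{MZ}. We then show that the minimal indices of the interpolation problem are concentrated. This step is in the spirit of the Grauert--M\"ulich theorem \cite{OSS}. It is also related to the threshold theorem of Levi, Mosheiff and Shagrithaya \cite{LMS} for Reed--Solomon codes, where subspace inequalities decide interpolation at random points in a fixed dimension. Here we need estimates that are independent of the dimension.

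The rest of the paper is arranged as follows. Section~\ref{sec:notation} fixes the notation and lists the results we quote. Section~\ref{sec:problem} states the problem and gives its interpolation form. Section~\ref{sec:main} determines the asymptotic threshold, and Section~\ref{sec:all} proves the bounds valid for every order. Examples are discussed in Section~\ref{sec:examples} and conclusions are drawn in Section~\ref{sec:conc}.

\section{Notation and Background}\label{sec:notation}
\subsection{Notation}
Functions on the unit circle $\TT$ are written in the variable $z=e^{-i\theta}$, and $\int$ denotes integration with respect to $d\theta/2\pi$. The vector of ones is $\one$, $x_+=\max\{x,0\}$, and logarithms are natural. By $\mathcal S_m^+$ we denote the bounded and coercive Hermitian $m\times m$ functions on $\TT$.

Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,m\}$ with at least one edge, so $\gamma\ge1$. Its support is $\Omega=\{(i,j):i=j\text{ or }\{i,j\}\in E\}$. We set
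\[
\PP_n(G)=\Big\{Q(z)=\sum_{k=-n}^nQ_kz^k:\ Q_{-k}=Q_k^\top\in\RR^{m\times m}\text{ supported on }\Omega\Big\},
\]
and $Q\ge0$ means that $Q(z)$ is positive semidefinite on $\TT$. The complete graph is $K_m$. We use the constants
\[
\alpha=\gamma-\tfrac12,\qquad \kappa=2+\frac1\alpha=\frac{2\gamma}{\alpha},\qquad \eta=\log2\gamma,\qquad \beta=\gamma\eta .
\]

\subsection{Preliminaries}
We shall use four known results.
\begin{enumerate}
\item[(F1)] \emph{Reduced bases} \cite[Sec.~6.3]{kailath}. A submodule $\Lambda\subseteq\RR[s]^r$ of finite codimension has a basis $b_1,\dots,b_r$, of degrees $d_1,\dots,d_r$, with the following properties. The elements of $\Lambda$ of degree at most $D$ are exactly the sums $\sum c_ib_i$ with $c_i\in\RR[s]$ and $\deg c_i\le D-d_i$. Moreover, $\sum d_i=\dim_\RR\RR[s]^r/\Lambda$.

\item[(F2)] \emph{Kneser's theorem for entrywise products} \cite[Thm.~3.3 and Lemma~2.7]{MZ}. Let $\KK$ be a field, $I$ a finite set, and $F,F'\subseteq\KK^I$ nonzero subspaces. Let $C$ be spanned by the entrywise products of their elements. Then there is a partition of $I$ into nonempty sets $I_1,\dots,I_q$ such that $C=\bigoplus_kC_k$, with $C_k$ supported on $I_k$, and $\dim C\ge\dim F+\dim F'-q$.

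\item[(F3)] \emph{Orthogonal representations} \cite{LSS}. If a graph on $m$ nodes is $(k+1)$-connected, its nodes can be assigned vectors in $\RR^{m-k-1}$ so that distinct nonadjacent nodes receive orthogonal vectors and any $m-k-1$ of the vectors are linearly independent.

\item[(F4)] \emph{Mader's theorem} \cite[Thm.~1.4.3]{diestel}. For $k\ge1$, a graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.
\end{enumerate}
We also use repeatedly that a matrix depending polynomially on real parameters attains its largest rank for almost every value of them.

\section{Link Prediction from Short Records}\label{sec:problem}
A \emph{record} is a sequence $\mathsf y(1),\dots,\mathsf y(N)\in\RR^m$, extended by zero. Its windowed covariance lags and truncated periodogram are
\[
\hat R_k=\frac1N\sum_t\mathsf y(t)\mathsf y(t-k)^\top,\qquad \hat\Phi_n(z)=\sum_{k=-n}^n\hat R_kz^k .
\]
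We identify the record with the polynomial vector $Y(z)=\sum_{t=1}^N\mathsf y(t)z^{t-1}$, whose entries are $Y_1,\dots,Y_m$. Then
\begin{equation}\label{eq:lin}
\int\tr(Q\hat\Phi_n)=\frac1N\int Y^*QY,\qquad Q\in\PP_n(K_m).
\end{equation}
Let the prior $\Psi\in\mathcal S_m^+$ be rational with real coefficients. The link selection problem of \cite{AZF} is
\begin{equation}\label{eq:select}
\begin{aligned}
\min_{\Phi\in\mathcal S_m^+}\quad&\mathcal D(\Phi\|\Psi)=\frac12\int\big[\tr(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-m\big]\\
\text{subject to}\quad&\int z^{-k}\Phi_{ij}=(\hat R_k)_{ij},\qquad (i,j)\in\Omega,\quad 0\le k\le n.
\end{aligned}
\end{equation}
The positive link prediction problem, with parameter $\lambda>0$, is
\begin{equation}\label{eq:predict}
\min_{Q\in\PP_n(K_m),\ \Psi^{-1}+Q>0}\ \mathcal J(Q)=\int\big[\tr(Q\hat\Phi_n)-\log\det(\Psi^{-1}+Q)\big]+\lambda h(Q),
\end{equation}
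where $h(Q)=\sum_{i<j,\ (i,j)\notin\Omega}\max_{|k|\le n}|(Q_k)_{ij}|$. In \eqref{eq:select} the graph $G$ is the new network, while in \eqref{eq:predict} it is the previous one. For $\Psi=I_m$, Problem \eqref{eq:select} is maximum entropy identification of an autoregressive graphical model.

\subsection{Obstructions}
An \emph{obstruction} for a record is a nonzero $Q\in\PP_n(G)$ such that $Q\ge0$ and $QY=0$. The next criterion follows from standard duality arguments, as in \cite{FMP,ALW,AZF}. We include the proof for completeness.

\begin{proposition}\label{prop:obs}
If the record has no obstruction, each of Problems \eqref{eq:select} and \eqref{eq:predict} has a unique solution. If it has one, \eqref{eq:select} is infeasible and \eqref{eq:predict} is unbounded below.
\end{proposition}
\begin{IEEEproof}
Let $Q$ be an obstruction. By \eqref{eq:lin}, a feasible $\Phi$ would give $0<\int\tr(Q\Phi)=\int\tr(Q\hat\Phi_n)=0$. Also, $\mathcal J(cQ)=-\int\log\det(\Psi^{-1}+cQ)\to-\infty$ as $c\to\infty$.

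Suppose now that there is no obstruction. By Fatou's lemma, $\mathcal J$ is lower semicontinuous on the closed set $\{Q:\Psi^{-1}+Q\ge0\}$, with values in $(-\infty,\infty]$. If $\|Q\|\to\infty$ in this set, the limit points of $Q/\|Q\|$ are nonzero and positive semidefinite. At such points the positively homogeneous function $N^{-1}\int Y^*QY+\lambda h(Q)$ is positive. The remaining term of $\mathcal J$ is at least $-O(\log\|Q\|)$, so $\mathcal J\to\infty$ and a minimizer $Q_o$ exists. By concavity of $\log\det$,
\[
\mathcal J(Q_o+\epsilon I_m)-\mathcal J(Q_o)\le\epsilon\Big[\tr\hat R_0-\int\tr(\Psi^{-1}+Q_o+\epsilon I_m)^{-1}\Big].
\]
The least eigenvalue of $\Psi^{-1}+Q_o$ is Lipschitz on $\TT$. If it vanished somewhere, the last integral would diverge as $\epsilon\downarrow0$, contradicting minimality. Hence $Q_o$ solves \eqref{eq:predict}, and it is unique by strict convexity.

The same argument gives an interior minimizer $Q_o$ of $\mathcal J$ over $\PP_n(G)$, where $h=0$. Its stationarity conditions say that $\Phi_o=(\Psi^{-1}+Q_o)^{-1}$ is feasible for \eqref{eq:select}. Every feasible $\Phi$ satisfies $\int\tr Q_o(\Phi-\Phi_o)=0$, and so $\mathcal D(\Phi\|\Psi)-\mathcal D(\Phi_o\|\Psi)=\mathcal D(\Phi\|\Phi_o)$. This is positive unless $\Phi=\Phi_o$ almost everywhere.
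\end{IEEEproof}

Solvability therefore depends on neither $\Psi$ nor $\lambda$. The obstructed records form a semialgebraic subset of $\RR^{mN}$. We call $N$ \emph{sufficient} if this set has measure zero. Otherwise it contains a nonempty open set, and we call $N$ \emph{deficient}. A record of a Gaussian process with spectrum in $\mathcal S_m^+$ has an everywhere positive density. Hence sufficiency means exactly that the two problems are solvable with probability one.

\begin{problem}\label{pb:main}
Given $G$ and $n$, find the least sufficient length $N_n(G)$.
\end{problem}

\begin{example}\label{ex:complete}
Let $w$ range over the polynomial row vectors of degree at most $n$. The block Toeplitz matrix of $\hat R_0,\dots,\hat R_n$ represents the form $N^{-1}\int|wY|^2$. Since $w$ has $m(n+1)$ coefficients and $wY$ has $N+n$, this matrix is singular whenever $N\le(m-1)(n+1)$. A null vector $w$ gives the obstruction $w^*w$ for $K_m$. For larger $N$ the map $w\mapsto wY$ is injective at $Y_j=z^{(j-1)(n+1)}$, hence almost everywhere, and the matrix Fej\'er--Riesz factorization then excludes obstructions. Thus $N_n(K_m)=(m-1)(n+1)+1$.
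\end{example}

An obstruction for a subgraph, extended by zeros, is an obstruction for $G$. Hence a length that is deficient for a subgraph is deficient for $G$. In particular, every $N\le n+1$ is deficient.

\subsection{Interpolation Interpretation}
A \emph{line} of an $m\times m$ matrix is a row or a column. Let $\LL$ be the set of the $2m$ lines, and let $\pi_vX$ be line $v$ of the matrix $X$. Define
\[
Z=\{X\in\RR^{m\times m}\text{ supported on }\Omega:\ X\one=0,\ \one^\top X=0\},\qquad Z_v=\pi_vZ .
\]
If $v$ is row $i$ or column $i$, then $\dim Z_v$ is at most the degree of node $i$.

Let $\Gamma$ be the bipartite graph on $\LL$ in which each $(i,j)\in\Omega$ is an edge joining row $i$ to column $j$. Then $Z$ is the cycle space of $\Gamma$, spanned by the matrices with alternating entries $\pm1$ along a cycle. For $I\subseteq\Omega$, let $\rho(I)$ be the size of a spanning forest of $I$. The elements of $Z$ supported on $I$ form a space of dimension
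\[
\zeta(I)=|I|-\rho(I),
\]
and the same is true after extending the scalars. In particular $\dim Z\le2|E|$, and $\dim Z=2|E|-m+1$ if $G$ is connected.

A \emph{point system} $A=(A_v)_{v\in\LL}$ is a family of disjoint finite sets of nonzero reals. It has \emph{type} $(\ell_1,\ell_2)$ if each column has $\ell_1$ points and each row has $\ell_2$. On the polynomials $W\in Z[s]$ of degree at most $D$, define
\[
\ev_D(W)=\big(\pi_vW(a)\big)_{v\in\LL,\,a\in A_v}\ \in\ \bigoplus_{v\in\LL}\ \bigoplus_{a\in A_v}Z_v .
\]
Surjectivity of $\ev_D$ is preserved if $D$ is increased or points are discarded. The next lemma turns both bounds in Problem~\ref{pb:main} into rank conditions on this map.

\begin{lemma}\label{lem:transfer}
Let $A$ have type $(\ell_1,\ell_2)$, and put $N=\ell_1+\ell_2+1$ and $D=n+N-1$.
\begin{enumerate}
\item[(i)] If $\ev_D$ is injective, every $N'\ge N$ is sufficient.
\item[(ii)] If $G$ is connected and $\ev_{D-1}$ is surjective, $N$ is deficient.
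\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $A_j^{\rm c}$ and $A_j^{\rm r}$ be the points of column $j$ and of row $j$. For $\epsilon>0$ and real $c_j\ne0$, consider the record
\begin{equation}\label{eq:record}
Y_j(z)=c_j\prod_{a\in A_j^{\rm c}}(z-a/\epsilon)\prod_{b\in A_j^{\rm r}}(z-\epsilon/b).
\end{equation}
For small $\epsilon$, each product $Y_i(1/z)Y_j(z)$ has $2(N-1)$ distinct nonzero roots, none of them on $\TT$.

To $Q\in\PP_n(G)$ associate $W\in\PP_D(G)$ by $W_{ij}(z)=Y_i(1/z)Q_{ij}(z)Y_j(z)$. Recall that $W(1/z)=W(z)^\top$. It follows that an element $W\in\PP_D(G)$ arises in this way if and only if, for each $j$, its column $j$ vanishes at the roots of $Y_j$. Indeed, row $i$ then vanishes at the roots of $Y_i(1/z)$, so $W_{ij}$ is divisible by the product. By the same symmetry, these conditions read
\[
\pi_vW(a/\epsilon)=0,\qquad v\in\LL,\ a\in A_v .
\]
Furthermore, $QY=0$ if and only if $W\one=0$, that is, if and only if all coefficients of $W$ lie in $Z$. Write
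\begin{equation}\label{eq:W}
W(z)=X_0+\sum_{k=1}^D\epsilon^k\big(X_kz^k+X_k^\top z^{-k}\big).
\end{equation}
We have shown that the solutions $Q\in\PP_n(G)$ of $QY=0$ correspond bijectively to the solutions $X_0=X_0^\top,X_1,\dots,X_D\in Z$ of
\begin{equation}\label{eq:system}
\pi_v\Big(\sum_{k=0}^Da^kX_k+\sum_{k=1}^D\epsilon^{2k}a^{-k}X_k^\top\Big)=0,\qquad v\in\LL,\ a\in A_v .
\end{equation}
Since $Z$ is closed under transposition, the left side lies in $Z_v$. It is continuous in $(A,\epsilon)$, and at $\epsilon=0$ it is $\ev_D(\sum_kX_ks^k)$.

(i) For small $\epsilon$, system \eqref{eq:system} has only the zero solution. So $Q\mapsto QY$ is injective on $\PP_n(G)$ for one record of length $N$ and, after padding with zeros, for one record of length $N'$. It is then injective for almost every record of length $N'$.

(ii) Let $X_0$ be the Laplacian of $G$. At $\epsilon=0$, the part of \eqref{eq:system} acting on $(X_1,\dots,X_D)$ is $\ev_{D-1}$ with its components multiplied by the nonzero numbers $a$. It is therefore surjective. Hence \eqref{eq:system} has solutions $(X_1,\dots,X_D)$ that are uniformly bounded for all small $\epsilon$ and all point systems near $A$.

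On $\TT$ the matrix \eqref{eq:W} is then Hermitian, annihilates $\one$, and equals $X_0+O(\epsilon)$. As $G$ is connected, $X_0$ is positive definite on $\one^\perp$. Thus $W\ge0$ and $W\neq0$ for small $\epsilon$, and the congruent matrix $Q$ is an obstruction. Fix such an $\epsilon$ and let the points and the $c_j$ vary. The records \eqref{eq:record} fill an open set, because simple real roots remain real and move continuously under perturbation.
\end{IEEEproof}

\section{The Asymptotic Threshold}\label{sec:main}
This section proves the main result. We first establish a dimension inequality for the subspaces of $Z$. We then derive a recursion for the minimal indices of the interpolation problem. Together they locate the degrees at which $\ev_D$ stops being injective and starts being surjective.

\begin{lemma}\label{lem:dim}
Every nonempty $I\subseteq\Omega$ satisfies
\begin{equation}\label{eq:cycle}
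\zeta(I)\le\alpha\,(\rho(I)-1).
\end{equation}
Moreover, with $\KK=\RR(s)$, every $\KK$-subspace $F\subseteq Z\otimes\KK$ satisfies
\begin{equation}\label{eq:dim}
\sum_{v\in\LL}\dim\pi_vF\ge\kappa\dim F .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both $\zeta$ and $\rho$ are additive over connected components, so for \eqref{eq:cycle} we may assume that $I$ is connected. Let $U,U'\subseteq V$ index the rows and the columns that it meets. Put $w=|U|+|U'|-2=\rho(I)-1$.

Suppose that $U\cap U'\ne\emptyset$. An edge of $G$ contributes to $I$ only if it lies in $U\cup U'$, and contributes twice only if it lies in $U\cap U'$. Counting also the diagonal, we get
\[
|I|\le e(U\cup U')+e(U\cap U')+|U\cap U'|\le\gamma w+\frac w2+1 .
\]
Hence $\zeta(I)=|I|-w-1\le\alpha w$.

If $U\cap U'=\emptyset$, then $|I|\le\gamma(w+1)$ and $|I|\le(w+2)^2/4$. So $\zeta(I)\le\min\{(\gamma-1)(w+1),\,w^2/4\}$. The first term is at most $\alpha w$ when $w\ge2\gamma-2$, and the second is at most $\alpha w$ otherwise. This proves \eqref{eq:cycle}.

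For \eqref{eq:dim}, let $F\ne0$ and call the left side $\sigma$. Let $F_{\rm r}$ consist of the matrices each of whose rows $v$ belongs to $\pi_vF$, and define $F_{\rm c}$ likewise with columns. Their dimensions add up to $\sigma$, and both contain $F$. Hence the annihilator $F'=(F_{\rm r}+F_{\rm c})^\perp$ in $\KK^\Omega$, for the standard bilinear form, has
\[
\dim F'\ge|\Omega|-\sigma+\dim F .
\]
Let $C$ be spanned by the entrywise products of $F$ and $F'$. Each line of an element of $F'$ is orthogonal to the same line of every element of $F$, so $C\subseteq Z\otimes\KK$. The array of ones belongs to $F'$, so $F\subseteq C$. Apply (F2), and note that $\dim C_k\le\zeta(I_k)$. Using \eqref{eq:cycle} we obtain
\begin{align*}
\sigma-2\dim F&\ge|\Omega|-q-\dim C\ge\sum_{k=1}^q\big(\rho(I_k)-1\big)\\
&\ge\frac1\alpha\sum_{k=1}^q\zeta(I_k)\ge\frac{\dim C}\alpha\ge\frac{\dim F}\alpha ,
\end{align*}
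which is \eqref{eq:dim}.
\end{IEEEproof}

For the next three lemmas, fix $\ell\ge1$ and a point system of type $(\ell,\ell)$ whose points are algebraically independent over $\mathbb Q$. Put
\begin{equation}\label{eq:mu}
\mu=\kappa\ell,\qquad \xi=\min\big\{2|E|,\ \sqrt{2\mu\eta}+2\eta+2\big\}.
\end{equation}
Let $Z'\subseteq Z$ be a subspace of dimension $r$ defined by equations with rational coefficients, and let $S\subseteq\LL$. Consider the module
\[
\Lambda=\{W\in Z'[s]:\ \pi_vW(a)=0\text{ for all }v\in S,\ a\in A_v\}.
\]
Let $b_i$ and $d_i$ be as in (F1). By Lagrange interpolation,
\begin{equation}\label{eq:total}
\sum_{i=1}^rd_i=\ell\sum_{v\in S}\dim\pi_vZ' .
\end{equation}
Denote by $F_D$ the $\RR(s)$-span of the elements of $\Lambda$ of degree at most $D$. Its dimension is $f_D=|\{i:d_i\le D\}|$.

Algebraic independence enters through one observation. Let $v\in S$ and $a\in A_v$. Let $K$ be the space of all $W\in Z'[s]$ of degree at most $D$ that satisfy some given subset of the conditions defining $\Lambda$, not including the one at $a$. Then
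\begin{equation}\label{eq:generic}
\dim\{\pi_vW(a):W\in K\}\ge\dim\pi_vF_D .
\end{equation}
Indeed, the $\RR(s)$-span of $K$ contains $F_D$. Also, $K$ has a basis with coefficients in the field generated by the other points. Since $a$ is transcendental over that field, substituting $s=a$ preserves ranks.

\begin{lemma}\label{lem:index}
For every $D\ge0$,
\begin{equation}\label{eq:index}
\sum_{i:\ d_i\le D+1}d_i\ \ge\ \ell\sum_{v\in S}\dim\pi_vF_D .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume $F_D\ne0$. Let $B(s)$ be the matrix whose columns are the $b_i$ with $d_i\le D+1$, regarded as vectors indexed by $\Omega$. It has a nonzero maximal minor, whose degree is at most the left side of \eqref{eq:index}. It is enough to show that, for $v\in S$ and $a\in A_v$, the kernel of $B(a)$ has dimension at least $\nu=\dim\pi_vF_D$. The minor then vanishes to order at least $\nu$ at $a$, and \eqref{eq:index} follows by counting its zeros.

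By \eqref{eq:generic} there are $W_1,\dots,W_\nu\in Z'[s]$, of degree at most $D$, that satisfy every condition except the one at $a$ and have linearly independent values $\pi_vW_j(a)$. Each $(s-a)W_j$ lies in $\Lambda$ and has degree at most $D+1$. By (F1),
\[
(s-a)W_j(s)=B(s)c_j(s)
\]
for a polynomial vector $c_j$, and so $B(a)c_j(a)=0$. Suppose that $\sum_jx_jc_j(a)=0$ with $x_j\in\RR$. Then $\sum_jx_jc_j$ is divisible by $s-a$, whence $\sum_jx_jW_j\in\Lambda$. This gives $\sum_jx_j\pi_vW_j(a)=0$, so all $x_j$ vanish. The vectors $c_j(a)$ are therefore independent.
\end{IEEEproof}

We now control the smallest index. To avoid a dependence on $m$, we compare dimensions only on the support of a solution.

\begin{lemma}\label{lem:inj}
The map $\ev_d$ is injective whenever $d<\mu-\xi$.
\end{lemma}
\begin{IEEEproof}
Suppose that $d<\mu$ and that $W\ne0$ is in the kernel of $\ev_d$. We show that $\mu-d\le\xi$. Let $T$ be the set of lines on which $W$ is not identically zero. Take $S=\LL$, and let $Z'$ consist of the elements of $Z$ that vanish on every line outside $T$. Then $W\in F_d$, $r\le2|E|$, and $r\le\alpha|T|$ by \eqref{eq:cycle}. From \eqref{eq:index} and \eqref{eq:dim},
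\begin{equation}\label{eq:up}
(d+1)f_{d+1}\ge\ell|T|,\qquad (D+1)f_{D+1}\ge\mu f_D\quad(D\ge0).
\end{equation}
The second inequality gives $1\le f_d<f_{d+1}<\dots<f_{\lceil\mu\rceil-1}\le r$. Hence $\mu-d\le2|E|$.

Next put $q=\lfloor\mu\rfloor-d$. If $q\ge1$, iterating \eqref{eq:up} yields
\[
\alpha|T|\ge f_{\lfloor\mu\rfloor}\ge\frac{|T|}\kappa\prod_{j=d+1}^{\lfloor\mu\rfloor}\frac\mu j .
\]
Since $\alpha\kappa=2\gamma$ and $\log(\mu/j)\ge(\mu-j)/\mu$, it follows that $\eta\ge q(q-1)/(2\mu)$. Thus $q\le1+\sqrt{2\mu\eta}$, which also holds if $q=0$. Finally, $\mu-d<q+1$.
\end{IEEEproof}

The largest index is controlled when $G$ itself attains the maximum in \eqref{eq:gamma}. Such a graph is connected, since a graph with $c$ components has at most $\gamma(m-c)$ edges.

\begin{lemma}\label{lem:surj}
If $|E|=\gamma(m-1)$, the map $\ev_d$ is surjective whenever $d\ge\mu+\xi$.
\end{lemma}
\begin{IEEEproof}
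Suppose that $d\ge\mu$ and that $\ev_d$ is not surjective. We show that $d<\mu+\xi$. Write $\ev_D^S$ for the map that keeps only the lines in $S$. Choose an inclusion-minimal $S$ for which $\ev_d^S$ is not surjective; it is nonempty. Take $Z'=Z$ and put
\[
g_D=r-f_D=|\{i:d_i>D\}|.
\]
By (F1) the kernel of $\ev_D^S$ has dimension $\sum_i(D+1-d_i)_+$. With \eqref{eq:total} this gives
\begin{equation}\label{eq:coker}
\operatorname{codim}\operatorname{im}\ev_D^S=\sum_i(d_i-D-1)_+ .
\end{equation}
In particular $g_{d+1}\ge1$.

\emph{Step 1: decay of $g_D$.} Here $r=2|E|-m+1=2\alpha(m-1)$, so $\sum_{v\in\LL}\dim Z_v\le4|E|=\kappa r$. Subtracting \eqref{eq:dim} and dropping the nonnegative terms with $v\notin S$, we find
\begin{equation}\label{eq:dual}
\sum_{v\in S}\big(\dim Z_v-\dim\pi_vF_D\big)\le\kappa g_D .
\end{equation}
Subtracting \eqref{eq:index} from \eqref{eq:total} now gives
\begin{equation}\label{eq:down}
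(D+2)\,g_{D+1}\le\sum_{i:\ d_i\ge D+2}d_i\le\mu g_D .
\end{equation}

\emph{Step 2: $g_d\ge|S|/\kappa$.} Suppose that $\dim\pi_vF_d=\dim Z_v$ for some $v\in S$. By minimality, $\ev_d^{S\setminus\{v\}}$ is surjective. Add the points of $A_v$ one at a time. By \eqref{eq:generic}, evaluation at each new point maps the current kernel onto $Z_v$, so surjectivity is preserved. This contradicts the choice of $S$. Hence every term of \eqref{eq:dual} is at least one when $D=d$.

\emph{Step 3: the image of $\ev_{2\ell-1}^S$ has codimension at most $\ell|S|$.} Call a polynomial matrix \emph{admissible} if it is supported on $\Omega$, has degree less than $2\ell$, and has zero sum on every line outside $S$. We claim that every element $\tau$ of the target space of $\ev_{2\ell-1}^S$ is interpolated by an admissible matrix.

By linearity, we may assume that $\tau$ equals $\pi_vX$ at one point $a\in A_v$ and is zero at all other points, where $v\in S$ and $X$ is the alternating matrix of a cycle of $\Gamma$ through $v$. For $u\in S$, let $p_u$ be a polynomial of degree less than $2\ell$ that equals $1$ at $a$ and vanishes on $(A_v\cup A_u)\setminus\{a\}$. If the cycle meets $S$ only in $v$, take $p_vX$. Otherwise, follow the cycle from $v$ in both directions up to the first lines $u,u'\in S\setminus\{v\}$, which may coincide. Let $X'$ and $X''$ be the restrictions of $X$ to these two paths. The interior vertices of the paths are outside $S$, and the line sums vanish there. So $p_uX'+p_{u'}X''$ is admissible and interpolates $\tau$. This proves the claim.

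Choose the interpolant $W_\tau$ linearly in $\tau$. For $v\in S$, the sum of line $v$ of $W_\tau$ has degree less than $2\ell$. It vanishes on $A_v$, because the elements of $Z_v$ have zero sum, so it ranges in a space of dimension $\ell$. Therefore at most $\ell|S|$ linear conditions on $\tau$ ensure that $W_\tau\in Z[s]$.

\emph{Step 4: conclusion.} Put $D_0=\lceil\mu\rceil$ and $q=d-D_0\ge0$. By Step~3 and \eqref{eq:coker}, $\sum_i(d_i-2\ell)_+\le\ell|S|$. Each $d_i>D_0$ contributes at least $\mu-2\ell=\ell/\alpha$, so $g_{D_0}\le\alpha|S|$. Together with \eqref{eq:down} and Step~2, this gives
\[
\alpha|S|\ge g_{D_0}\ge\frac{|S|}\kappa\prod_{j=1}^q\Big(1+\frac j\mu\Big).
\]
Since $\log(1+j/\mu)\ge j/(\mu+q)$ for $j\le q$, we get $q^2\le2\eta(\mu+q)$, and hence $q\le\sqrt{2\mu\eta}+2\eta$. Moreover, \eqref{eq:down} gives $r\ge g_{D_0}>\dots>g_{d+1}\ge1$, so $q+2\le2|E|$. As $d<\mu+q+1$, we conclude that $d<\mu+\xi$.
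\end{IEEEproof}

Combining the previous lemmas, we obtain the asymptotic solution of Problem~\ref{pb:main}.

\begin{theorem}\label{thm:main}
Let $G$ have at least one edge and fractional arboricity $\gamma$. Let $n\ge0$, $\beta=\gamma\log2\gamma$ and
\[
\Delta=3+\min\big\{2|E|,\ 2\sqrt{\beta n}+12\beta\big\}.
\]
The following hold for all real rational priors $\Psi\in\mathcal S_m^+$ and all $\lambda>0$.
\begin{enumerate}
\item[(i)] If $N\ge(2\gamma-1)(n+\Delta)$, Problems \eqref{eq:select} and \eqref{eq:predict} have unique solutions for almost every record of length $N$.
\item[(ii)] If $1\le N\le(2\gamma-1)(n-\Delta)$, there is a nonempty open set of records of length $N$, independent of $\Psi$ and $\lambda$, for which \eqref{eq:select} is infeasible and \eqref{eq:predict} is unbounded below.
\end{enumerate}
In particular, $|N_n(G)-(2\gamma-1)n|\le(2\gamma-1)\Delta+1$.
\end{theorem}
\begin{IEEEproof}
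By Proposition~\ref{prop:obs}, we must show that $N$ is sufficient in (i) and deficient in (ii). Given $\ell\ge1$, put $x=\ell/\alpha$. Then $\mu=2\ell+x=2\gamma x$. Since $\eta\le\beta$ and $2\le3\beta$,
\begin{equation}\label{eq:xi}
\xi\le\min\big\{2|E|,\ 2\sqrt{\beta x}+5\beta\big\}.
\end{equation}

(i) Take $\ell=\lfloor(N-1)/2\rfloor\ge1$. As $2\gamma-1=2\alpha\ge1$, we have $x\ge n+\Delta-2$. We check that $x-\xi>n$. This is immediate if the minimum in $\Delta$ is $2|E|$. Otherwise
\[
x>n+2\sqrt{\beta n}+12\beta\ge\big(\sqrt\beta+\sqrt{n+6\beta}\big)^2 ,
\]
so $(\sqrt x-\sqrt\beta)^2>n+6\beta$, that is, $x-2\sqrt{\beta x}-5\beta>n$. In both cases $n+2\ell<\mu-\xi$. By Lemma~\ref{lem:inj}, $\ev_{n+2\ell}$ is injective. Lemma~\ref{lem:transfer}(i) applies because $N\ge2\ell+1$.

(ii) Replace $G$ by an induced subgraph attaining the maximum in \eqref{eq:gamma}. This keeps $\gamma$ and does not increase $\Delta$. The length $N=1$ is always deficient, so let $\ell=\lfloor N/2\rfloor\ge1$. Then $x\le n-\Delta$, and \eqref{eq:xi} gives $\xi\le\Delta-3$. Hence $\mu+\xi\le N+n-3$, and $\ev_{n+N-2}$ is surjective by Lemma~\ref{lem:surj}. If $N$ is even, discard one point from every row. The point system now has $\ell_1+\ell_2=N-1$, and Lemma~\ref{lem:transfer}(ii) applies.
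\end{IEEEproof}

\begin{remark}\label{rmk:prob}
Part (ii) gives failure with positive probability, and we do not estimate this probability. In general it is less than one. For example, let $G$ be bipartite and $N\ge n+2$. Take $Y_j=1$ on one side and $Y_j=z^{n+1}$ on the other. Then $\int Y^*QY=\tr Q_0>0$ for every nonzero $Q\ge0$ in $\PP_n(G)$. By compactness, no nearby record is obstructed.
\end{remark}

\section{Bounds for Every Order}\label{sec:all}
Theorem~\ref{thm:main}(ii) is empty when $n$ is small compared with $\gamma\log2\gamma$. In this section we show that $\gamma n$ remains the correct order of magnitude for all $n\ge1$. The lower bound uses points on the columns only. The first half of the next proof is a form of the affine rigidity of highly connected graphs \cite{GGLT}. We derive it from (F3), which was used to construct stress matrices in \cite{alfakih}.

\begin{lemma}\label{lem:conn}
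Let $G$ be $(k+1)$-connected, $n\ge1$ and $0\le L\le kn$. Then $\ev_{n+L-1}$ is surjective for some point system of type $(L,0)$.
\end{lemma}
\begin{IEEEproof}
First let $n=1$. The case $L=0$ is trivial. Since $G$ is $(L+1)$-connected, we may assume $L=k\ge1$. For $p\in\RR^{m\times(k+1)}$, define
\[
\mathcal N(p)=\{P\in\RR^{m\times m}\text{ supported on }\Omega:\ Pp=0,\ \one^\top P=0\}.
\]
The Gram matrix $P_0$ of the vectors in (F3) is supported on $\Omega$ and has rank $m-k-1$. Let the columns of $p_0$ be a basis of its kernel. No nonzero kernel vector vanishes at $k+1$ coordinates, so any $k+1$ rows of $p_0$ are independent.

Counting row by row, the matrices $P$ supported on $\Omega$ with $Pp_0=0$ form a space of dimension $2|E|-km$. This space contains $\diag(x)P_0$ for every $x\in\RR^m$, so the map $P\mapsto\one^\top P$ has rank at least $m-k-1$ on it. Hence
\begin{equation}\label{eq:N}
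\dim\mathcal N(p)\le2|E|-(k+1)(m-1)
\end{equation}
for $p=p_0$, and therefore for almost every $p$.

Read row $j$ of $p$ as the coefficients of a polynomial $p_j(s)$ of degree at most $k$. It is an open condition that these polynomials have altogether $km$ distinct nonzero real roots, so some such $p$ satisfies \eqref{eq:N}. Assign the roots of $p_j$ to column $j$. The kernel of $\ev_k$ then consists of the matrices with entries $P_{ij}p_j(s)$, where $P\in\mathcal N(p)$. So the rank of $\ev_k$ is at least
\[
(k+1)(2|E|-m+1)-2|E|+(k+1)(m-1)=2k|E| .
\]
The target has dimension at most $2k|E|$, and thus $\ev_k$ is surjective.

Next we join two point systems. Suppose that $\ev_{D'}$ is surjective for $A'$ and $\ev_{D''}$ is surjective for $A''$. For $W',W''\in Z[s]$ of degrees at most $D'$ and $D''$, put
\[
W(s)=\epsilon^{D'+1/2}\,W'(s/\epsilon)+s^{D'+1}W''(s).
\]
At a point $a$ of $A'$ we have $\epsilon^{-D'-1/2}W(\epsilon a)=W'(a)+O(\sqrt\epsilon)$. At a point $a$ of $A''$ we have $W(a)=a^{D'+1}W''(a)+O(\sqrt\epsilon)$. The limiting linear map of $(W',W'')$ is surjective. Hence $\ev_{D'+D''+1}$ is surjective for $\epsilon A'\cup A''$ when $\epsilon$ is small.

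For general $n$, write $L=L_1+\dots+L_n$ with $0\le L_j\le k$, and join the $n$ systems provided by the case $n=1$. The resulting degree is $L+n-1$.
\end{IEEEproof}

The upper bound below removes nodes of small degree one by one, as is done for static models in \cite{GS}.

\begin{theorem}\label{thm:all}
Let $G$ have at least one edge, and let $n\ge1$.
\begin{enumerate}
\item[(i)] If $G$ has a $(k+1)$-connected subgraph, every $N\le kn+1$ is deficient.
\item[(ii)] If every subgraph of $G$ has a node of degree at most $\delta$, every $N\ge(2\delta-1)n+\delta+1$ is sufficient.
\item[(iii)] Every $N\le\gamma n/5$ is deficient, and every $N\ge6\gamma n$ is sufficient.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Apply Lemma~\ref{lem:conn}, with $L=N-1$, and Lemma~\ref{lem:transfer}(ii) to the subgraph.

(ii) Order the nodes so that each has at most $\delta$ later neighbors. For a node $i$ with later neighbors $j_1,\dots,j_q$, consider the map
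\[
(Q_{ii},Q_{ij_1},\dots,Q_{ij_q})\mapsto Q_{ii}Y_i+\sum_{l=1}^qQ_{ij_l}Y_{j_l}.
\]
Take $Y_i=1$ and $Y_{j_l}=z^{l(2n+1)-n}$, whose degrees are at most $N-1$. The terms of the sum occupy disjoint ranges of positive exponents, and $Q_{ii}$ is determined by its coefficients of nonpositive exponent. So the map is injective for this record. Consequently all $m$ such maps are injective for almost every record. Then $QY=0$ forces the rows and columns of $Q$ to vanish one after another.

(iii) Every subgraph has average degree less than $2\gamma$, so (ii) applies with some $\delta<2\gamma$. For this $\delta$ we have $(2\delta-1)n+\delta+1\le6\gamma n$.

If $U$ attains the maximum in \eqref{eq:gamma}, then $|U|\ge2\gamma$. So $U$ induces a graph of average degree $2\gamma(1-1/|U|)\ge2\gamma-1$. Put $k=\lfloor(2\gamma-1)/4\rfloor$. By (F4), part (i), and the deficiency of all $N\le n+1$, every $N\le n\max\{1,k\}$ is deficient. Finally, $\gamma<2k+5/2\le5\max\{1,k\}$.
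\end{IEEEproof}

\section{Examples}\label{sec:examples}
In this section we apply the two theorems to some standard topologies. We call $\lim_{n\to\infty}N_n(G)/n=2\gamma-1$ the \emph{rate} of $G$. Positivity of the block Toeplitz matrix corresponds to the rate $m-1$ for every graph.

\subsubsection*{Sparse networks}
For a forest with at least one edge and $n\ge1$, Theorem~\ref{thm:all}(ii) and the deficiency of $N\le n+1$ give the exact value $N_n(G)=n+2$. The cycle on $m$ nodes has rate $(m+1)/(m-1)$. Every planar network has $\gamma<3$, and hence rate less than $5$, whatever its size.

\subsubsection*{Chordal networks}
The static threshold of a clique sum is the largest threshold of its summands \cite{BS}. This rule fails for dynamic models. A triangle has rate $2$, whereas two triangles sharing an edge have $\gamma=5/3$ and rate $7/3$. More generally, join a clique on $\delta$ nodes to $b$ mutually nonadjacent nodes. Each maximal clique has rate $\delta$, but the rate of the graph tends to $2\delta-1$ as $b\to\infty$. In particular, the coefficient of $n$ in Theorem~\ref{thm:all}(ii) cannot be reduced.

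\subsubsection*{Bipartite networks}
The graph $K_{b,b}$ has $\gamma=b^2/(2b-1)$, and its static threshold has order $\sqrt b$ \cite{BS}. It is $b$-connected, so Theorem~\ref{thm:all}(i) gives $N_1(K_{b,b})\ge b+1$. A single lag thus raises the threshold from order $\sqrt b$ to order $b$.

\section{Conclusions}\label{sec:conc}
We have determined, to leading order in the number of lags, the shortest record for which the existence and uniqueness theorems of \cite{AZF} hold almost surely. The answer is $2\gamma-1$ samples per lag. For link prediction, $\gamma$ is the fractional arboricity of the network that is already known, because its links are not penalized. No choice of rational prior or regularization parameter lowers the requirement. In a recursive implementation, the windows must therefore keep pace with the densest part of the accumulated network.

Two questions are left open. The first is the true size of the remainder. By Example~\ref{ex:complete} it equals $2\gamma$ for complete graphs, and we do not know whether it is $O(\gamma)$ for all graphs and orders. The second, suggested by Remark~\ref{rmk:prob}, is the length needed for solvability with high probability under a given process.

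\end{document}
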